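# Experiment-as-Market from One Fixed Point: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Narita's Experiment-as-Market (EXAM) sets treatment probabilities in an artificial market. Its main theorem says that an equilibrium exists and that the resulting design is Pareto efficient. I prove the existence claim as stated, by applying Brouwer's theorem once to an explicit map, with no demand correspondence and no limit argument. The efficiency claim is false as stated in the January 2019 paper: in a three-subject example, every EXAM outcome is dominated. I prove it for all instances after two repairs, namely imposing the probability bounds inside the market and requiring complementary slackness. I also give short proofs of the incentive guarantee (for finitely many i.i.d. types and symmetric equilibrium selection) and of the unbiasedness guarantee (for simple estimators, with more than one expected subject per treatment in each stratum).

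*Keywords:* Experimental Design, Pseudo-Market, Pareto Efficiency, Brouwer's Theorem

## 1 Introduction

A randomized controlled trial (RCT) usually offers every subject the same lottery, whatever she wants and however much she is expected to benefit. Narita (2019) proposes to let subjects buy their lotteries with equal artificial budgets, at prices that fall with predicted benefit. He then mixes the purchased lotteries with the RCT until every probability lies in $[\epsilon,1-\epsilon]$.

The central result about this design is his Proposition 2. It says that the market has an equilibrium, and that no feasible design Pareto dominates the mixed outcome in willingness to pay (WTP) and predicted effects. The existence proof perturbs demand, applies the theorems of Berge and Kakutani, removes the perturbation by a limit, and finally averages over identical subjects.

This paper replaces those steps with a three-line map. Each subject moves toward lotteries with high weighted WTP net of cost. Her weight rises when she underspends, and a price rises when its treatment is overdemanded. Every fixed point is an equilibrium in which each subject already holds a cheapest optimal lottery. This proves the existence claim with no added assumption.

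I cannot prove the welfare claim as printed, because it is false (Example 1). I prove its full conclusion, for all WTP, predicted effects, capacities and admissible $\epsilon$, when the bounds are imposed inside the market and prices satisfy complementary slackness. Examples show that neither repair can simply be dropped. I also prove the welfare guarantee that the original design does have. All references to Narita's statements concern the version of January 10, 2019. I have not compared them with the published article (Narita 2021) and claim no priority over it for the repairs.

Section 2 explains the idea and Section 3 defines the designs. Section 4 states the main result and the incentive bound, Section 5 treats estimation, and Section 6 concludes. The Appendix contains the proofs.

### 1.1 Comparison with Existing Proofs

**Proofs by Kakutani's Theorem**

EXAM extends the pseudo-market of Hylland and Zeckhauser (1979), who prove existence by Kakutani's theorem. Becker, Brandt and Rammohan (2026) follow this route for more general preferences. It requires showing that cost-minimizing demand is upper hemicontinuous, a step that my proof does not have. The welfare argument below is the classical first welfare theorem, as used in these papers and by Narita. My repairs follow Echenique, Miralles and Zhang (2021), who put individual constraints in the consumption set and price the others with complementary slackness.

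**Proofs by Brouwer's Theorem**

The closest proof is Braverman's (2021), which also looks for a fixed point in utility weights. It uses VCG prices, a regularization and a limit. Vazirani and Yannakakis (2020) build a Brouwer map from a case analysis of optimal bundles. Filos-Ratsikas et al. (2021) simplify this with a general gadget for solving convex programs inside a fixed-point map. I need no auction, regularization, classification of bundles or gadget.

The ingredients of my map are known. Adjusting welfare weights by budget surpluses is due to Negishi (1960). Capped multipliers appear in pacing equilibria (Conitzer et al. 2017), and Filos-Ratsikas et al. (2023) update them by truncation. Vazirani and Yannakakis use a truncated price update. Projection is the standard device for variational inequalities, which go back to Hartman and Stampacchia (1966). My contribution is to combine these so that one fixed point gives all the equilibrium conditions exactly.

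**Incentives and Estimation**

Narita derives incentive compatibility from the theorem of Azevedo and Budish (2019) on envy-free mechanisms. I keep their idea of using envy-freeness, and prove the needed bound directly by Cauchy–Schwarz. For estimation, the pairwise inverse-probability weights of Horvitz and Thompson (1952) replace Narita's Lemmas 4–6.

## 2 Why Welfare Weights?

A subject in EXAM solves two problems. She maximizes WTP over a budget set that moves with prices, and then minimizes cost among the maximizers. Most of the work in the usual proof goes into the continuity of this two-stage choice.

Suppose instead that she maximizes $\lambda\times\text{WTP}-\text{cost}$ over a fixed menu, for some $\lambda>0$. Then nothing as good as her choice is cheaper, so the second stage is automatic. It remains to choose $\lambda$ so that she spends her budget. A subject who can afford a favorite lottery with money to spare seems to need $\lambda=\infty$. But the menu has finitely many vertices, so a large finite $\lambda$ has the same effect. This is why no limit is needed.

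## 3 Experiment-as-Market

### 3.1 Framework

There are subjects $i=1,\dots,n$ and treatments $t=0,\dots,m$, where $m\ge1$ and $0$ is the control. Subject $i$ has a WTP vector $w_i$ and a predicted effect vector $e_i$, both in $\mathbb R^{m+1}$. The capacities $c_t$ are positive integers with sum $n$. The RCT gives everyone the lottery $r=c/n$. Let $\bar\epsilon=\min_t r_t$, and fix $\epsilon\in[0,\bar\epsilon]$.

An *allocation* $y=(y_i)$ gives each subject a vector whose entries sum to one. Its *totals* are $\sum_i y_i$. It *respects capacities* if $\sum_i y_{it}\le c_t$ for all $t\ge1$. It is *feasible* if, in addition, all its entries lie in $[\epsilon,1-\epsilon]$. It *dominates* $x$ if
$$w_i\cdot y_i\ge w_i\cdot x_i\quad\text{and}\quad e_i\cdot y_i\ge e_i\cdot x_i\qquad\text{for all } i,$$
with at least one inequality strict.

### 3.2 Experimental Designs

Subjects shop from a menu $P$. I consider two menus:
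$$P^K=\Big\{y\in\mathbb R^{m+1}:\sum_t y_t=1,\ |y_t|\le K\text{ for all }t\Big\},\qquad K\ge1,$$
$$P_\epsilon=\Big\{y\in\mathbb R^{m+1}:\sum_t y_t=1,\ y_t\ge\epsilon\text{ for all }t,\ y_t=\epsilon\text{ if }t\ge1\text{ and }c_t=n\epsilon\Big\}.$$
The first is Narita's, with $K$ his large bound. It allows negative entries. The second contains every lottery that occurs in a feasible allocation. Its last condition matters only when $\epsilon=\bar\epsilon$.

**Definition 1 (EXAM).** Fix a budget $b>0$. An *equilibrium on $P$* consists of $x\in P^n$ and prices $\pi_{it}=\alpha e_{it}+\beta_t$, with $\alpha<0$ and $\beta_t\in\mathbb R$, that satisfy three conditions.

- **(E1)** Each $x_i$ maximizes $w_i\cdot y$ over $\{y\in P:\pi_i\cdot y\le b\}$ and is a cheapest maximizer.
- **(E2)** If $(w_i,e_i)=(w_j,e_j)$, then $x_i=x_j$.
- **(E3)** $x$ respects capacities. If $t\ge1$ and $\sum_i x_{it}<c_t$, then $\pi_{it}\le0$ for all $i$.

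Write $x^q_i=(1-q)x_i+qr$. The *outcome* $x(\epsilon)$ is $x^q$ for the least $q\in[0,1]$ that puts all entries in $[\epsilon,1-\epsilon]$.

The outcome is feasible, since both $x$ and the RCT respect capacities. With $P=P^K$, this is Narita's Definition 2. With $P=P_\epsilon$, no mixing occurs and $x(\epsilon)=x$.

I also use the following *complementary slackness* condition.

- **(CS)** For every $t\ge1$, $\beta_t\ge\beta_0$, with equality if $\sum_i x_{it}<c_t$.

## 4 Welfare and Incentive

### 4.1 Welfare

Narita's Proposition 2 asserts that an equilibrium on $P^K$ exists, and that no feasible allocation dominates the outcome of any such equilibrium. The following result proves the first assertion and corrects the second.

**Proposition 1 (Existence and Welfare).** *Let $P$ be $P^K$ or $P_\epsilon$.*

*(a) For every $b>0$ and $\alpha<0$, there is an equilibrium on $P$ that also satisfies (CS).*

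*(b) Let $x$ be any equilibrium on $P$ and let $q\in[0,1]$. No allocation with all lotteries in $(1-q)P+qr$ and the same totals as $x^q$ dominates $x^q$. Under (CS), the requirement of equal totals can be weakened to respecting capacities.*

*(c) Let $x$ be any equilibrium on $P$ that satisfies (CS). No feasible allocation dominates $x(\epsilon)$ if either*

- *(i) $P=P_\epsilon$; or*
- *(ii) $P=P^K$, $\epsilon<\bar\epsilon$, and $|x_{it}|<K$ for all $i$ and $t$.*

Parts (a) and (c)(i) give both conclusions of Narita's proposition for the repaired design, in every instance. Parts (b) and (c)(ii) describe what holds for the original design. The unrestricted claim fails, however large $K$ is and however the equilibrium is selected.

**Example 1 (Every outcome is dominated).** Let $c=(1,1,1)$, $e_i=0$, $K\ge1$ and $\epsilon<1/3$. The three subjects rank the treatments $0\succ1\succ2$, $\,1\succ2\succ0$ and $2\succ0\succ1$. Listing entries in her own order of preference, subject $i$'s unique favorite in $P^K$ is $v_i=(K,1,-K)$. Her unique favorite in $P_\epsilon$ is $y_i=(1-2\epsilon,\epsilon,\epsilon)$. Both $v$ and $y$ have totals $c$. In particular, $y$ is feasible and dominates every other feasible allocation.

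Suppose an equilibrium $x$ on $P^K$ had outcome $x^q=y$. Then $q<1$, so $x$ has totals $c$ and gives each subject equal amounts of her second and third choices. Hence $x\ne v$, and $v$ dominates $x$ with the same totals. This contradicts Proposition 1(b), applied without mixing. So $y$ dominates the outcome of every equilibrium on $P^K$.

Forbidding negative entries does not rescue the mixing step.

**Example 2 (Mixing ordinary lotteries).** Let $c=(1,2,2)$, $e_i=0$ and $0<\epsilon\le1/5$, and let the menu be the probability simplex. Suppose exactly $c_t$ subjects have $t$ as their unique first choice. At zero prices everyone takes her first choice, and (CS) holds. Mixing requires $q=5\epsilon$. A subject who favors treatment 1 gets $(\epsilon,1-3\epsilon,2\epsilon)$, and one who favors treatment 2 gets $(\epsilon,2\epsilon,1-3\epsilon)$. Exchanging $\epsilon$ of these two treatments is feasible and benefits both.

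Changing the menu alone is not enough either.

**Example 3 (Dropping complementary slackness).** Let $c=(1,1)$, $w_i=(0,-1)$, $e_i=0$ and $\epsilon<1/2$. At prices $(2b,0)$ both subjects buy $(1/2,1/2)$, which is an equilibrium on either menu. Giving both of them $(1-\epsilon,\epsilon)$ is feasible and better.

The examples locate two gaps in the original welfare proof. That proof takes a competing design $y$ and asserts, by convexity, that $(y_i-qr)/(1-q)$ lies in $P$. This point is an extrapolation and can leave $P$. The proof also assumes that both allocations exhaust every capacity. Granting these two steps gives the first statement of part (b).

The brevity of the existence proof does not come from solving an easier problem than Hylland and Zeckhauser's. For $\epsilon=0$, the proof uses only that $c_1,\dots,c_m$ are positive. So let these sum to $n$, set $e_i=0$, and let everyone rank the control strictly last. If anyone held some control, another treatment would have spare capacity. By (CS) it would cost the same as the control, contradicting (E1). Thus all markets clear exactly, which is their existence theorem, including the cheapest-bundle property.

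### 4.2 Incentive

Suppose types $(w_j,e_j)$ are drawn independently from a full-support distribution $F$ on a finite set $\mathcal W\times\mathcal E$. Subjects report their WTP, and the experimenter selects an equilibrium for each profile.

Call the selection *symmetric* if permuting the reports of subjects with the same effect vector permutes their lotteries in the same way. Narita's argument uses this property too (his Lemma 3). It can always be arranged: by (E2), it suffices to choose one equilibrium for each unordered profile of types.

**Proposition 2 (Incentive).** *Take either menu, any capacities, any $\epsilon\in[0,\bar\epsilon]$ and a symmetric selection. If the others report truthfully, a subject of type $(w,e)$ who reports $w'$ raises her expected WTP by at most*
$$\frac{\max_t w_t-\min_t w_t}{2\sqrt n}\left(\frac1{F(w,e)}+\frac1{F(w',e)}\right)^{1/2}.$$

The bound tends to zero uniformly over the finitely many types and reports. This gives Narita's Proposition 3 with an explicit rate.

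## 5 Information

Let $p_i$ be subject $i$'s final lottery. A *stratum* consists of the $n_p$ subjects who share a lottery $p$. Treatments are drawn as in Narita's Section 5 and Appendix A.1.1. First, counts $N_{pt}\in\{\lfloor n_pp_t\rfloor,\lceil n_pp_t\rceil\}$ are drawn with mean $n_pp_t$ and $\sum_tN_{pt}=n_p$. Then an assignment with these counts is drawn uniformly. The RCT has one stratum, with counts $c_t$.

Let $D_{it}$ indicate that $i$ receives $t$. Potential outcomes $Y_i(t)$ are fixed, and $Y_i=\sum_tD_{it}Y_i(t)$ is observed. Put $T_{pt}=\sum_{i:p_i=p}D_{it}Y_i$. An estimator is *simple* if it has the form
$$\sum_i f(Y_i,D_i,p_i)+\sum_t\sum_{p,p'}g_{tpp'}(N)\,T_{pt}T_{p't},$$
where $f$ and $g$ may depend on the design. This is Narita's class, with his normalizing constants absorbed into $g$.

**Proposition 3 (Unbiased Estimability).** *Suppose, as Narita does, that $n_pp_t>1$ for every stratum $p$ and treatment $t$. If a parameter has a simple unbiased estimator under the RCT, then it has one under EXAM, on either menu.*

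This is Narita's Proposition 4.

## 6 Takeaway and Future Directions

Treating each subject's welfare weight as an unknown of the fixed-point problem reduces existence to Brouwer's theorem and a few inequalities. For efficiency, the randomization bounds should be part of the menu and prices should satisfy complementary slackness. Under the assumptions of Propositions 2 and 3, these repairs preserve the incentive and estimation guarantees.

The proof gives no algorithm, since iterating the map need not converge. It would be useful to know when a variant does converge, and how the repairs affect Narita's empirical comparison.

## A Appendix: Proofs

### Proof of Proposition 1

I use two standard facts about a nonempty compact convex set $C$ in Euclidean space. Every continuous map from $C$ to itself has a fixed point (Brouwer). The nearest-point projection $[\,\cdot\,]_C$ is continuous, and $u=[u+v]_C$ exactly when $u$ maximizes $y\mapsto v\cdot y$ on $C$.

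**Part (a).**

*Prices.* Let $o=(1,0,\dots,0)$ if $P=P^K$, and $o=(1-m\epsilon,\epsilon,\dots,\epsilon)$ if $P=P_\epsilon$. Then $o\in P$ and $s_t:=c_t-no_t\ge0$ for $t\ge1$. If $s_t=0$, then $y_t=o_t$ throughout $P$.

Let $A$ bound every $|\alpha e_{it}|$ and every $|\alpha e_i\cdot y|$ with $y\in P$. Choose $B>0$ so that $Bs_t>n(b+2A)$ whenever $s_t>0$. For $\gamma\in\{0\}\times[0,B]^m$, set $\beta_t=\gamma_t-\gamma\cdot o-A$. The cost of $y\in P$ is then
$$\pi_i\cdot y=\gamma\cdot(y-o)+\alpha e_i\cdot y-A.\tag{1}$$
Note that $\pi_i\cdot o\le0$, and that $\pi_{it}\le0$ when $\gamma_t=0$.

These prices are bounded and $P$ has finitely many vertices. So there is $L>0$ such that, for all $i$ and $\gamma$, every maximizer of $(Lw_i-\pi_i)\cdot y$ on $P$ also maximizes $w_i\cdot y$ on $P$. It suffices that $L$ times each positive WTP gap between vertices exceed every cost gap between vertices.

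*The map.* Consider the triples $(x,\lambda,\gamma)$ with $x\in P^n$, $\lambda\in[0,L]^n$ and $\gamma$ as above, in which subjects with the same $(w_i,e_i)$ have the same $(x_i,\lambda_i)$. They form a nonempty compact convex set, which is mapped continuously into itself by
$$\begin{aligned}
x_i&\mapsto[\,x_i+\lambda_iw_i-\pi_i\,]_P,\\
\lambda_i&\mapsto[\,\lambda_i+b-\pi_i\cdot x_i\,]_{[0,L]},\\
\gamma_t&\mapsto\Big[\,\gamma_t+\sum_ix_{it}-c_t\,\Big]_{[0,B]}\qquad(t\ge1).
\end{aligned}$$
Take a fixed point. It satisfies (E2) by construction. The first line gives
$$\pi_i\cdot(y-x_i)\ge\lambda_i\,w_i\cdot(y-x_i)\qquad\text{for all }y\in P.\tag{2}$$
By the second line, overspending forces $\lambda_i=0$ and underspending forces $\lambda_i=L$. By the third, excess demand forces $\gamma_t=B$ and spare capacity forces $\gamma_t=0$.

*Subjects optimize.* If $\lambda_i=0$, then (2) with $y=o$ gives $\pi_i\cdot x_i\le0<b$, which forces $\lambda_i=L$. So $\lambda_i>0$, and nobody overspends. By (2), a lottery as good as $x_i$ costs at least as much, and a better one costs strictly more. If $i$ spends $b$, every better lottery is unaffordable. If she spends less, then $\lambda_i=L$ and no better lottery exists. This proves (E1).

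*Capacities hold.* Suppose $t\ge1$ is overdemanded, so that $\gamma_t=B$ and $s_t>0$. Every treatment $\tau$ with $\gamma_\tau>0$ has demand at least $c_\tau$. By (1) and the budget constraints,
$$Bs_t\le\sum_{\tau\ge1}\gamma_\tau s_\tau\le\sum_i\gamma\cdot(x_i-o)\le n(b+2A),$$
contrary to the choice of $B$. Finally, $\beta_t-\beta_0=\gamma_t\ge0$, and spare capacity gives $\gamma_t=0$ and hence $\pi_{it}\le0$. This proves (E3) and (CS).

**Part (b).** Suppose $y$ dominates $x^q$, where $y_i=(1-q)z_i+qr$ and $z_i\in P$. Then $q<1$. Put $d_i=y_i-x_i^q=(1-q)(z_i-x_i)$. By (E1), $w_i\cdot d_i\ge0$ implies $\pi_i\cdot d_i\ge0$, and $w_i\cdot d_i>0$ implies $\pi_i\cdot d_i>0$. Since $\alpha<0$,
$$\beta\cdot\sum_id_i=\sum_i\big(\pi_i\cdot d_i-\alpha\,e_i\cdot d_i\big)>0.$$
This is impossible if the totals agree.

Now assume (CS) and that $y$ respects capacities. The entries of each $d_i$ sum to zero, so the left side equals $\sum_{t\ge1}(\beta_t-\beta_0)\sum_id_{it}$. If $\beta_t>\beta_0$, then $x$ exhausts $c_t$, and so does $x^q$. Hence no term is positive, again a contradiction.

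**Part (c).** In case (i), $q=0$ and every feasible allocation lies in $P_\epsilon^n$, so (b) applies.

In case (ii), $q<1$ because every entry of $r$ lies in $(\epsilon,1-\epsilon)$. Suppose a feasible $y$ dominates $x^q$. For small $\eta>0$, the allocation $x^q+\eta(y-x^q)$ also dominates $x^q$ and respects capacities. Its lotteries lie in $(1-q)P^K+qr$ because all $|x_{it}|<K$. This contradicts (b). ∎

### Proof of Proposition 2

Let $i$ be the subject and assume $w'\ne w$. Draw all types from $F$ and condition on the effect vectors, with $e_i=e$. Let $J$ be the set of the $k$ subjects with effect $e$, and put $a=F(w\mid e)$ and $a'=F(w'\mid e)$. For $j\in J$, define
$$u_j=w\cdot x_j(\epsilon),\qquad Z_j=\frac{\mathbf 1\{w_j=w'\}}{a'}-\frac{\mathbf 1\{w_j=w\}}{a}.$$
The $Z_j$ are independent, with mean $0$ and variance $1/a+1/a'$. Subject $i$'s conditional gain from the misreport is $G=\mathbb E[Z_iu_i]$. By symmetry, $G=\mathbb E[Z_ju_j]$ for every $j\in J$.

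Members of $J$ face the same menu, prices, budget and mixing weight. So anyone in $J$ who reports $w$ attains $U=\max_{l\in J}u_l$. Since $Z_j<0$ only for such subjects, $Z_ju_j\le Z_jU$ for all $j\in J$.

Let $\bar Z$ be the average of the $Z_j$. The variable $U$ lies in an interval of length $R=\max_tw_t-\min_tw_t$. Centering $U$ at the midpoint of that interval and applying Cauchy–Schwarz gives
$$G\le\mathbb E[\bar ZU]\le\frac R2\sqrt{\frac{1/a+1/a'}{k}}.$$

Now average over the others' effects. If $\phi$ is the probability of $e$, then $k-1$ is binomial with parameters $n-1$ and $\phi$. Thus $\mathbb E[1/k]=(1-(1-\phi)^n)/(n\phi)\le1/(n\phi)$. Jensen's inequality gives the stated bound, since $\phi a=F(w,e)$ and $\phi a'=F(w',e)$. ∎

### Proof of Proposition 3

Under the RCT, a simple estimator has the form $\sum_if(Y_i,D_i,r)+\sum_tg_t\big(\sum_iD_{it}Y_i\big)^2$ with constant $g_t$. If it is unbiased for $\theta$, taking expectations gives
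$$\theta=\sum_{i,t}h_t(Y_i(t))+\sum_t\kappa_t\sum_{i\ne j}Y_i(t)Y_j(t).$$
Here $h_t(y)=r_t\{f(y,\mathbf 1_t,r)+g_ty^2\}$, the vector $\mathbf 1_t$ indicates treatment $t$, and $\kappa_t=g_tc_t(c_t-1)/(n(n-1))$.

Under EXAM, two distinct subjects in strata $p$ and $p'$ both receive $t$ with probability
$$\rho_t(p,p')=\frac{\mathbb E[N_{pt}N_{p't}]}{n_pn_{p'}}\quad(p\ne p'),\qquad\rho_t(p,p)=\frac{\mathbb E[N_{pt}(N_{pt}-1)]}{n_p(n_p-1)}.$$
These are positive, because every count is at least $1$ and has mean greater than $1$. Therefore
$$\sum_{i,t}\frac{D_{it}\,h_t(Y_i)}{p_{it}}+\sum_t\kappa_t\sum_{i\ne j}\frac{D_{it}D_{jt}Y_iY_j}{\rho_t(p_i,p_j)}$$
is unbiased for $\theta$, term by term. It is simple because the sum over $i\ne j$ equals
$$\sum_{p,p'}\frac{T_{pt}T_{p't}}{\rho_t(p,p')}-\sum_i\frac{D_{it}Y_i^2}{\rho_t(p_i,p_i)}.$$
∎
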